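# Phantom Communities: What Maximum Likelihood Finds in a Dense Network of Pure Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine what the maximum likelihood method of Čopič, Jackson and Kirman returns on a large network with no communities, where each pair of the $n$ nodes has $s$ chances to interact, each with probability $p$, and $s$ and $p$ are fixed. If $p^s<e^{-2}$, almost every node is placed in a community of size $(1+o(1))\log n$, and the fitted distribution of interactions inside communities is at Kullback–Leibler divergence $2+o(1)$ from the true one. Otherwise the fitted inside probability tends to 1. When there are true communities of equal size, we find the size at which they displace this "phantom" as the global maximum. For $p^s<e^{-2}$, we also find the exact power of $n$ up to which a phantom remains optimal under its own estimated probabilities.

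## 1 Introduction

Čopič, Jackson and Kirman (2005) rank partitions of a network by their likelihood in a model with two interaction probabilities, one inside communities and one across them. Their method leaves the number of communities free, and it estimates both probabilities from the partition being evaluated. They call a partition *consistently optimal* if it is the best one under its own estimates. They prove that when the nodes are fixed and the number of possible interactions per pair grows, only the true partition has this property.

Many data sets grow in the other direction, with more nodes and the same amount of information per pair. The method then has a great deal of freedom to fit noise, and what it does with that freedom is not obvious. If there are no communities, does it report two large groups, many small ones, or something that varies from sample to sample? If there are communities, does consistent optimality still protect against such an answer?

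We answer these questions for fixed interaction probabilities, a fixed number $s$ of possible interactions per pair, and true communities of equal size. On pure noise the method returns a partition with a predictable shape, which we call a phantom. Provided that $p^s<e^{-2}$, its typical community has about $\log n$ members, *whatever the values of $s$ and $p$*, and its estimated inside probability tends to the point above $p$ at divergence exactly 2. True communities take over as the global maximum once they exceed an explicit multiple of $\log n$. However, when $p^s<e^{-2}$, a phantom remains consistently optimal until they have $n^{\beta^*}$ members. The exponent $\beta^*$ is explicit, and it is positive whenever the true inside probability is below a certain level.

The idea is as follows. Noise contains dense groups of $x\log n$ nodes for a whole range of $x$, the larger groups being less dense. For each such $x$, a partition into these groups has a log-likelihood ratio of about $n\log n-n\log\log n$. These two terms therefore say nothing about which partition wins. The decision is made by the third term, which we show to be $-n(\log x+1/x)$. It is largest at $x=1$.

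That unpenalized fitting finds structure in random graphs is well known (see Zhang and Peixoto (2020)). Wang and Bickel (2017) study the likelihood ratio for a fixed number of communities. Gösgens et al. (2024) relate modularity maximization to the uniform distribution on partitions. The closest work is by Traag, Aldecoa and Delvenne (2015) on *surprise*, a criterion that nearly coincides with the likelihood ratio studied here. They observe that its maximum in a random graph is hard to find, and they give a lower bound from a perfect matching, which is of order $n$ at fixed density. For the related criterion of *significance*, Traag, Krings and Van Dooren (2013) report growth like $n\log n$ in random graphs. We obtain the maximum to within $o(n)$, together with the shape of the maximizer. Newman (2016) and Gibson and Mucha (2022) study the iteration that alternates between estimating parameters and optimizing the partition. We know of no earlier threshold for its spurious fixed points.

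The proofs borrow from the coloring of random graphs. We extract groups one at a time, as in Bollobás (1988), and take a first moment over whole partitions, as in Panagiotou and Steger (2009). Kang and McDiarmid (2010) treat partitions into sparse sets to first order, and Fountoulakis, Kang and McDiarmid (2014) give precise results for a single such set. For colorings, one-at-a-time extraction loses a rounding term, which Heckel (2018) removed by a long second moment argument. The constant $e^{-2}$ also appears in her theorem. Here the densities of the groups can be adjusted almost continuously, and this makes extraction accurate to the third term.

Section 2 sets up the model. Section 3 treats pure noise, and Section 4 adds true communities. The proofs of the theorems are in the appendix.

## 2 Definitions

### 2.1 Networks and Sizes

There are $n$ nodes, and $L=\log n$, with natural logarithms throughout. Every unordered pair of distinct nodes has the same *size* $s$, a fixed positive integer. (A directed network without loops reduces to this case by adding the two directions.)

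The true partition $\bar\pi$ has $n/k$ communities of $k\le n/2$ nodes each, where $k$ may depend on $n$. Fix $0<p<q<1$. The interaction counts $g_{ij}$ are independent, with distribution $\mathrm{Bin}(s,q)$ inside true communities and $\mathrm{Bin}(s,p)$ across them. The case $k=1$ is *pure noise*.

Limits are taken as $n\to\infty$. "With high probability" (whp) means with probability tending to 1, and $o(\cdot)$ and $O(\cdot)$ statements about random quantities are meant to hold whp.

### 2.2 Likelihoods and Consistent Optimality

Let $In(\pi)$ and $Out(\pi)$ be the sets of pairs that a partition $\pi$ keeps together and separates. Let $All$ be the set of all pairs, and let $Dist(\pi,\pi')=|In(\pi)\,\triangle\, In(\pi')|$. For a set $E$ of pairs, put $T(E)=\sum_{ij\in E}g_{ij}$, and call $\rho(E)=T(E)/(s|E|)$ its *density*. The divergence between $\mathrm{Bin}(s,a)$ and $\mathrm{Bin}(s,b)$ is

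$$d(a\|b)=s\Big[a\log\frac ab+(1-a)\log\frac{1-a}{1-b}\Big].$$

The log-likelihood of probability $a$ on $E$, relative to $p$, is

$$\ell_a(E)=T(E)\log\frac ap+\big(s|E|-T(E)\big)\log\frac{1-a}{1-p}=|E|\big[d(\rho(E)\|p)-d(\rho(E)\|a)\big].\tag{1}$$

Its maximum over $a$ is $w(E)=|E|\,d(\rho(E)\|p)$. Put

$$\ell(\pi;a,b)=\ell_a(In(\pi))+\ell_b(Out(\pi)),\qquad \Lambda(\pi)=\max_{a\ge b}\ell(\pi;a,b)-w(All).$$

Thus $\Lambda(\pi)$ is the log-likelihood ratio of $\pi$ against the best model without communities, and it can be computed without knowing $p$. When $\Lambda(\pi)>0$, the maximum is attained at $\hat p_{in}=\rho(In(\pi))$ and $\hat p_{out}=\rho(Out(\pi))$, and $\hat p_{in}>\hat p_{out}$.

A *maximum likelihood partition* maximizes $\Lambda$ over all partitions. A partition is *consistently optimal* if its estimates satisfy $\hat p_{in}>\hat p_{out}$ and it maximizes $\ell(\,\cdot\,;\hat p_{in},\hat p_{out})$. Every maximum likelihood partition with $\Lambda>0$ is consistently optimal.

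### 2.3 Phantom Community Structures

Define

$$D=\min\{2,\ s\log(1/p)\},\qquad c=2/D,\qquad \varphi(x)=\log x+1/x,\qquad \Lambda_n=n\big(L-\log L-\varphi(c)\big),$$

and let $p^*\in(p,1]$ solve $d(p^*\|p)=D$. If $p^s<e^{-2}$, then $c=1$ and $p^*<1$. Otherwise $c\ge 1$ and $p^*=1$.

A sequence of random partitions $\pi=\pi_n$ is a *phantom* if:

1. $\hat p_{in}=p^*+o(1)$ and $\hat p_{out}=p+o(1)$;
2. all but $o(n)$ nodes lie in communities of size $(c+o(1))L$, and $|In(\pi)|=(c/2+o(1))nL$;
3. all but $o(n)$ nodes are separated by $\pi$ from every other member of their true community;
4. $\Lambda(\pi)=\Lambda_n+o(n)$.

## 3 Networks without Communities

**Theorem 1.** *Fix $s$ and $p$, and let $k=1$. Every sequence of maximum likelihood partitions is a phantom. So is every sequence of partitions with $\Lambda(\pi)\ge\max\Lambda-o(n)$.*

There are two regimes. If $p^s<e^{-2}$, the typical community has $\log n$ members, and $d(\hat p_{in}\|p)\to2$. The number $B_n$ of partitions satisfies $\log B_n=n(L-\log L-1+o(1))$ (de Bruijn (1958)), so in this regime

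$$\max\Lambda=\log B_n+o(n).$$

The method converts essentially all of the entropy of the set of partitions into apparent evidence. In particular, no chi-squared distribution with a fixed number of degrees of freedom can calibrate $\Lambda$.

If $p^s>e^{-2}$, a divergence of 2 is out of reach. The method then returns nearly saturated groups of the larger size $2L/(s\log(1/p))$.

For $s=1$, the surprise of $\pi$ is minus the logarithm of the hypergeometric probability of at least $T(In(\pi))$ inside links. By Stirling's formula it equals $\Lambda(\pi)+O(L)$, uniformly in $\pi$. Theorem 1 therefore also gives the maximum surprise of $G(n,p)$ for fixed $p$, and the shape of its maximizers.

## 4 Networks with Communities

### 4.1 The Global Maximum

**Theorem 2.** *Fix $s$ and $p<q$, and suppose that $k/L\to\kappa\in[0,\infty]$.*

*(a) If $\kappa\, d(q\|p)<2$, every sequence of maximum likelihood partitions is a phantom.*

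*(b) If $\kappa\, d(q\|p)>2$, every such sequence has $(\hat p_{in},\hat p_{out})\to(q,p)$ and $Dist(\pi,\bar\pi)=o(nk)$.*

So away from the threshold there is no partial recovery. The constant 2 is the one found by Hajek, Wu and Xu (2017) for a single hidden community of known size. Chen and Xu (2016) give the order of the threshold for many communities of known size, and Choi, Wolfe and Airoldi (2012) prove consistency with a growing number of communities. In Theorem 2 the method is told neither the sizes nor the probabilities, and part (a) identifies what it reports when it fails.

### 4.2 Consistent Optimality

The boundary value $\hat p_{in}=1$ gives trivial examples of consistent optimality: take a partition that has as many inside pairs as possible subject to $g_{ij}=s$ on all of them. The interesting case is $p^*<1$, which we now assume. Define

$$\psi(\theta)=s\log\Big[q\Big(\frac{p^*}{p}\Big)^{\theta}+(1-q)\Big(\frac{1-p^*}{1-p}\Big)^{\theta}\Big],\qquad \beta^*=\max\{\theta\ge0:\psi(\theta)\le0\}.$$

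Let $\gamma\in(p,p^*)$ be the zero of the increasing affine function $\zeta(r)=d(r\|p)-d(r\|p^*)$. The function $\psi$ is strictly convex, with $\psi(0)=0$, $\psi'(0)=\zeta(q)$ and $\psi(1)>0$. Hence $\beta^*<1$, and $\beta^*>0$ exactly when $q<\gamma$.

**Theorem 3.** *Fix $s$ and $p<q$ with $p^s<e^{-2}$, and suppose that $\log k/\log n\to\beta$.*

*(a) If $\beta<\beta^*$, there is a phantom that is consistently optimal whp.*

*(b) If $\beta>\beta^*$, or if $q>\gamma$ and $k/L\to\infty$, then the probability that any given phantom is consistently optimal tends to 0.*

Suppose that $q<\gamma$, $k/L\to\infty$ and $\beta<\beta^*$. By Theorems 2 and 3, there are two consistently optimal partitions, both with estimates in the interior of $(0,1)$. One is nearly the truth. The other separates almost every node from its whole true community. Thus the uniqueness that holds for fixed $n$ and growing $s$ fails for fixed $s$ and growing $n$.

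The proof also shows how the phantom is displaced at $\beta^*$. When $q<\gamma$, the phantom's estimates do not favor the true communities as wholes. They come to favor unusually dense groups *inside* the true communities, once these are large enough to contain such groups.

### 4.3 An Example

Let $s=1$, $p=0.1$ and $q=0.3$. Then $p^*\approx0.95$ and $\gamma\approx0.56$. The global maximum becomes nearly correct once $k$ exceeds about $13\log n$. A phantom with $\hat p_{in}\approx0.95$ remains consistently optimal until $k$ is about $n^{0.44}$.

For large $s$, put $\sigma=\sqrt{p(1-p)/s}$, the standard deviation of one pair's interaction frequency. Taylor expansion gives $p^*-p\sim2\sigma$ and $\gamma-p\sim\sigma$. So phantom communities are about two standard deviations denser than the background, and $\beta^*>0$ roughly when the true effect is less than one standard deviation.

## 5 Concluding Remarks

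First, these results are asymptotic, and the terms that we compare differ only by logarithmic factors. They should not be used as critical values in small networks.

Second, the proofs use fixed probabilities and a common size $s$. We do not know whether the typical community size remains $\log n$ when $p$ decreases like a power of $n$, or when the sizes are very unequal.

Third, Theorem 3(b) rules out phantoms only. Whether there are other spurious consistently optimal partitions with interior estimates remains open, even for pure noise.

## 7 Appendix

For a set $S$ of nodes, $T(S)$, $\rho(S)$, $\ell_a(S)$ and $w(S)$ refer to the pairs inside $S$. Pairs in $In(\bar\pi)$ are *true* and the others are *null*. Let $\mathcal G$ consist of $p$ and all fractions in $[0,1]$ with denominator at most $sn^2$. It contains every density, and $|\mathcal G|\le n^5$ for large $n$.

We use Hoeffding's inequality, Pinsker's inequality $d(a\|b)\ge2s(a-b)^2$, and the bound $d(a\|p)=O((a-p)^2)$. For a set $E$ of null pairs, Chernoff's bound gives $\Pr(w(E)\ge y)\le2e^{-y}$. By Chebyshev's inequality,

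$$\rho(All)=p+O\big((k+L)/n\big),\qquad w(All)=O\big((k+L)^2\big).\tag{2}$$

The expectation of $e^{\ell_b}$ is 1 on a null pair and $\big(1+\frac{(q-p)(b-p)}{p(1-p)}\big)^s$ on a true pair. There are fewer than $nk$ true pairs, so for every fixed set $E$ of pairs,

$$\mathbb E\,e^{\ell_b(E)}\le e^{O(n/L)}\quad\text{whenever } b\le p+1/(kL).\tag{3}$$

We also need Theorem 1 of Riordan and Warnke (2015). Consider increasing events $F_i$ determined by independent Bernoulli trials. Let $\mu=\sum_i\Pr(F_i)$, and let $\Delta$ be the sum of $\Pr(F_i\cap F_j)$ over ordered pairs of distinct dependent events. Then

$$\Pr(\text{no }F_i\text{ occurs})\le\exp\Big(-\frac{\mu^2}{2(\mu+\Delta)}\Big).\tag{4}$$

### 7.1 The Lower Bound

**Lemma 1.** *Fix $0<p<a<1$ and $\varepsilon\in(0,1/4)$, and put $x=2/d(a\|p)$ and $m=\lceil xL\rceil$. In pure noise, for large $n$, the following holds with probability at least $1-e^{-n}$. There is a partition $\pi$, consisting of at most $n/L^2$ singletons and of sets of size $m$ and density at least $a-o(1)$, such that*

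$$\ell_a(In(\pi))\ge n\big(L-\log L-\varphi(x)-\varepsilon/x-o(1)\big).$$

**Proof.** Let $M=\binom m2$. For $n/L^2\le t\le n$, define $r=r_t>p$ by

$$M\,d(r\|p)=\log\binom tm-(1+\varepsilon)L.$$

The right side is $mL-O(L\log L)$, while $M\,d(a\|p)=mL+O(L)$. So $r$ exists and $r=a+O(\log L/L)$, uniformly in $t$. Write $d=d(r\|p)=(2+o(1))L/m$ and $\lambda=\log\frac{r(1-p)}{p(1-r)}$. Fix $\eta>0$ small enough that $\lambda\eta m\le L/10$ for large $n$.

We claim that a fixed set $W$ of $t$ nodes contains an $m$-set of density at least $r$, except with probability at most $\exp(-n^{1+\varepsilon/2}/2)$.

For an $m$-set $S\subseteq W$, let $F_S$ be the event that, for every $U\subset S$ of size $j\in[0,m-1]$,

$$T(S)-T(U)\ge sr(M-J)-\eta m\min\{j,m-j\},\qquad\text{where } J=\tbinom j2.\tag{5}$$

The left side is a sum over the pairs of $S$ that are not inside $U$, so $F_S$ is increasing. The case $j=0$ says that $\rho(S)\ge r$.

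*The first moment.* Suppose temporarily that the trials in $S$ have success probability $r$. Then $T(S)=\lceil srM\rceil$ with probability $\Omega(1/m)$. On that event, a failure of (5) with $j\le m/2$ requires $T(U)>srJ+\eta mj$, a deviation in at most $smj$ trials. A failure with $j>m/2$ is a deviation of $\eta m(m-j)$ in at most $sm(m-j)$ trials. By Hoeffding's inequality, all these deviations together have probability at most

$$2\sum_{i\ge1}\big(me^{-2\eta^2m/s}\big)^i=o(1/m).$$

When $T(S)=\lceil srM\rceil$, the likelihood ratio of $p$ to $r$ is at least $e^{-Md-\lambda}$. Returning to probability $p$, we obtain

$$\mu:=\sum_S\Pr(F_S)\ge n^{-o(1)}\binom tm e^{-Md}=n^{1+\varepsilon-o(1)}.$$

*Overlaps.* Sets that share at most one node give independent events. If $|S\cap S'|=j\in[2,m-1]$, apply (5) to $S'$ with $U=S\cap S'$. This condition involves no pair of $S$. Markov's inequality for $e^{\ell_r}$ therefore gives

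$$\Pr(F_{S'}\mid F_S)\le e^{-(M-J)d}\,n^{\min\{j,m-j\}/10}.$$

The contribution of this $j$ to $\Delta/\mu^2$ is at most $\binom mj\binom{t-m}{m-j}/\mu$ times this bound.

If $j\le m/2$, use $\binom{t-m}{m-j}/\binom tm\le(m/(t-m))^j$. The contribution is at most

$$n^{o(1)}\Big(\frac{m^2}{t-m}\Big)^j e^{Jd}\,n^{j/10}=n^{-j\,(9/10-(j-1)/m-o(1))}\le n^{-3/2}.$$

If $j>m/2$, put $i=m-j$. Then $(M-J)d\ge(3/2-o(1))iL$, so the contribution is at most $(mn)^i\,n^{-(3/2-1/10-o(1))i}/\mu\le1/\mu$.

Hence $(\mu+\Delta)/\mu^2\le m(n^{-3/2}+1/\mu)\le n^{-1-\varepsilon/2}$, and (4) proves the claim.

*Extraction.* With probability at least $1-e^{-n}$, every $W$ with $|W|\ge n/L^2$ contains such a set, since there are at most $2^n$ choices of $W$. Remove such sets one at a time until $t_0<n/L^2$ nodes remain, and leave those as singletons. By (1), a set $S$ removed when $t$ nodes remain satisfies

$$\ell_a(S)\ge M\big[d(r\|p)-d(r\|a)\big]=\log\binom tm-(1+\varepsilon)L-O(\log^2L).$$

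There are $R=(n-t_0)/m\le n/(xL)$ removals. The logarithms of the binomial coefficients add up to

$$\log\frac{n!}{t_0!\,(m!)^R}=n(L-\log L-\log x)-o(n).$$

The other terms add up to at least $-(1+\varepsilon)n/x-o(n)$. ∎

For any $k$, the network can be coupled to dominate pure noise, and $\ell_a$ is increasing in $g$ when $a>p$. Let $\varepsilon\to0$ slowly. Take $a=p^*$ if $p^*<1$, and let $a\to1$ slowly otherwise. Then whp there is a partition $\pi^\circ$ with

$$|In(\pi^\circ)|=O(nL),\qquad \ell_a(In(\pi^\circ))\ge\Lambda_n-o(n).\tag{6}$$

### 7.2 The Upper Bound

The *pieces* of $\pi$ are the nonempty intersections of its communities with the true communities. Let $v_C$ be the number of pieces in a community $C$ of $\pi$, and put

$$h=n-\sum_Cv_C,\qquad \Phi=\sum_Cv_C\,\varphi(v_C/L).$$

Split $In(\pi)$ into the set $Sh$ of pairs inside pieces, which are true, and the set $Cr$ of remaining pairs, which are null. In pure noise all pieces are singletons and $h=0$.

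Call $A\subseteq[0,1]$ *tame* if there are a constant $\delta\in(0,1)$ and numbers $z_j$, depending on $n$, with the following properties. Here $P$ ranges over the subsets of true communities with $j=|P|\ge2$.

- Whp, $\ell_a(P)\le z_j$ for all $P$ and all $a\in A\cap\mathcal G$.
- For large $n$ and all $a\in A$, the quantity $f(j)=\mathbb E\big[e^{\ell_a(P)}\mathbf 1\{\ell_a(P)\le z_j\}\big]$ satisfies $k^{j-1}f(j)\le n^{(1-\delta)(j-1)}$.

**Lemma 2.** *(a) If $k/L\to\kappa$ and $\kappa\,d(q\|p)<2$, then $[0,1]$ is tame. (b) Under the assumptions of Theorem 3(a), every sufficiently small interval around $p^*$ is tame.*

**Proof.** There are at most $nk^{j-1}$ sets $P$ of size $j$.

(a) Put $K=d(q\|p)$, and assume for now only that $k=O(L)$. Hoeffding's inequality and a union bound give $\rho(P)=q+o(1)$ simultaneously for all $P$ with $j>L^{2/3}$. For smaller $j$, both $w(P)$ and $K\binom j2$ are $O(j^2)=o(jL)$. Thus, uniformly in $P$,

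$$w(P)=K\tbinom j2+o\big((j-1)L\big).\tag{7}$$

Choose $\delta$ with $1-2\delta>\kappa K/2$, and let $z_j=(1-2\delta)(j-1)L$. The first property follows from (7). The second follows from $f(j)\le e^{z_j}$ and $k\le n^\delta$.

(b) Choose $\theta\in(\beta,\beta^*)$, so that $\theta<1$ and $\psi(\theta)<0$. By continuity, $\mathbb E\,e^{\theta\ell_a(P)}\le1$ for all $a$ in a small interval around $p^*$. Put $z_j=(j\log k+8L)/\theta$. Then $\Pr(\ell_a(P)>z_j)\le k^{-j}n^{-8}$, and a union bound gives the first property.

Next, $f(j)\le e^{(1-\theta)z_j}$, so $k^{j-1}f(j)\le k^{j/\theta}n^{8/\theta}$. Choose $\delta$ with $1-\delta>\beta/\theta$. The second property then holds for all $j$ above some constant. For the remaining $j$ it holds because $f(j)=O(1)$ and $\beta<1-\delta$. ∎

**Lemma 3.** *If $A$ is tame, then whp, for all $\pi$, all $a\in A\cap\mathcal G$ and all $b\in\mathcal G$ with $b\le p+1/(kL)$,*

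$$\ell(\pi;a,b)\le n(L-\log L)-(1-o(1))\Phi-\delta hL/3+O(n/L).$$

**Proof.** Fix $a$ and $b$. Let $X(\pi)$ equal $e^{\ell(\pi;a,b)}$ if every nonsingleton piece $P$ has $\ell_a(P)\le z_{|P|}$, and 0 otherwise. By independence and (3),

$$\mathbb E X(\pi)\le e^{O(n/L)}\prod_Pf(|P|),\qquad\text{where } f(1)=1.$$

Introduce the weights $\tau=n^{-(1-\delta/2)}$ and $u(v)=v!\,(n/L^2)\,e^{-v/L}$. A partition is specified by choosing its pieces and then grouping them. Summing over the choice of pieces,

$$\sum\tau^h\prod_Pf(|P|)\le\prod_{|P|\ge2}\big(1+\tau^{|P|-1}f(|P|)\big)\le\exp\Big(n\sum_{i\ge1}n^{-\delta i/2}\Big)=e^{O(n/L)},$$

where the middle product is over all subsets of true communities. Summing over the groupings of $n-h$ given pieces, the exponential formula gives

$$\sum\prod_Cu(v_C)\le(n-h)!\,\exp\Big(\sum_{v\ge1}\frac{u(v)}{v!}\Big)\le(n-h)!\,e^{n/L}.$$

Therefore $\sum_\pi X(\pi)\,\tau^h\prod_Cu(v_C)/(n-h)!$ has expectation at most $e^{O(n/L)}$. Apply Markov's inequality, a union bound over $\mathcal G^2$, and the first property of tameness. Whp, for all $\pi$, $a$ and $b$ as in the statement,

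$$\ell(\pi;a,b)\le\log(n-h)!+(1-\delta/2)hL-\sum_C\log u(v_C)+O(n/L).$$

Now $\log(n-h)!\le(n-h)(L-1)+O(L)$, and

$$\log u(v)\ge v(\log L-1)+v\varphi(v/L)-2\log L-v/L.$$

Writing $|\pi|$ for the number of communities, we get

$$\ell(\pi;a,b)\le n(L-\log L)-\Phi-\delta hL/2+h\log L+2|\pi|\log L+O(n/L).$$

Finally, $v\varphi(v/L)=L\big(1+\frac vL\log\frac vL\big)\ge L/2$, so $|\pi|\le2\Phi/L$. ∎

**Lemma 4.** *Let $A$ be tame. Suppose that $\pi$ and $a\in A\cap\mathcal G$ are random, that $a\ge p-o(1)$, that all pieces of $\pi$ have size $O(L)$, and that $\ell_a(In(\pi))\ge\Lambda_n-o(n)$. Then*

$$\ell_a(In(\pi))=\Lambda_n+o(n),\qquad a=p^*+o(1),\qquad h=o(n/L),$$

*and all but $o(n)$ nodes lie in communities of size $(c+o(1))L$. If also $a=\hat p_{in}$, then $\pi$ has properties 2 and 3 of a phantom.*

**Proof.** Lemma 3 with $b=p$ gives

$$(1-o(1))\Phi+\delta hL/3\le n\varphi(c)+o(n).\tag{8}$$

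Since $\varphi\ge1$, we have $h=O(n/L)$. Hence $|Sh|\le h\cdot O(L)=O(n)$. Also, $\sum_C(|C|-v_C)=h$, so all but $o(n)$ nodes lie in communities with $v_C=(1-o(1))|C|$.

There are at most $2^nn^\nu$ families of disjoint sets that cover exactly $\nu$ nodes. By Chernoff's bound, whp the null pairs inside the sets of each such family have $w\le\nu L+n$. The function $w$ is subadditive and is $O(1)$ on each pair. So if $E$ is the set of pairs inside any collection of communities of $\pi$ covering $\nu$ nodes, then

$$\ell_a(E)\le w(E)\le\nu L+O(n).\tag{9}$$

Suppose that $c>1$, and fix $\varepsilon>0$. No pair contributes more than $s\log(1/p)=2/c$ to $\ell_a$. So a community of size $m\le(c-\varepsilon)L$ contributes at most $(1-\varepsilon/c)mL$. Apply (9) to the other communities. As the total is at least $(1-o(1))nL$, these small communities cover only $o(n)$ nodes.

The function $\varphi$ has its unique minimum at 1 and is strictly increasing on $[1,\infty)$. Whether $c=1$ or $c>1$, it follows that $\Phi\ge n\varphi(c)-o(n)$. Comparison with (8) gives $h=o(n/L)$, and it forces $v_C/L=c+o(1)$ for the communities of all but $o(n)$ nodes. Lemma 3 now also gives $\ell_a(In(\pi))\le\Lambda_n+o(n)$.

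Let $E$ be the set of pairs inside the communities of size $(c+o(1))L$, so that $|E|=(c/2+o(1))nL$. By (9), the other communities contribute at most $o(nL)$. Using (1) and (9) again,

$$(1-o(1))nL\le\ell_a(E)=w(E)-|E|\,d(\rho(E)\|a),\qquad w(E)\le(1+o(1))nL.$$

Thus $d(\rho(E)\|a)\to0$ and $d(\rho(E)\|p)\to2/c=D$. Since $a\ge p-o(1)$, this implies $a\to p^*$.

If $a=\hat p_{in}$, then $\ell_a(In(\pi))=|In(\pi)|\,d(a\|p)$, which gives the size of $In(\pi)$ in property 2. At most $2h$ nodes lie in nonsingleton pieces, which gives property 3. ∎

### 7.3 Proofs of the Theorems

**Proof of Theorem 1 and Theorem 2(a).** Here $k=O(L)$, and $[0,1]$ is tame by Lemma 2. Let $\Lambda(\pi)\ge\max\Lambda-o(n)$. By (2) and (6), $\Lambda(\pi)\ge\Lambda_n-o(n)>0$. So the estimates $a=\hat p_{in}$ and $b=\hat p_{out}$ satisfy $b\le\rho(All)\le a$. By (2), $a\ge p-o(1)$ and $b\le p+1/(kL)$.

Lemma 3 applies to $\ell(\pi;a,b)=\Lambda(\pi)+w(All)$. It gives $\Phi=O(n)$, $h=O(n/L)$ and $w(In(\pi))\le\ell(\pi;a,b)\le nL$.

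Communities with $v_C>\sqrt n$ have $\varphi(v_C/L)\ge L/3$, so together they contain $O(n/L)$ pieces. Hence

$$|In(\pi)|\le\sum_Cv_C^2+h^2=O(n^2/L^2).$$

By Pinsker's inequality,

$$\big(T(In(\pi))-sp|In(\pi)|\big)^2\le\tfrac s2\,|In(\pi)|\,w(In(\pi))=O(n^3/L).$$

By (2), the same $O(n^3/L)$ bound holds for the squared deviation of $T(Out(\pi))$. Since $|Out(\pi)|\ge n^2/3$, we obtain $(b-p)^2=O(1/(nL))$ and $w(Out(\pi))=O(n/L)$.

Therefore $\Lambda(\pi)=\ell_a(In(\pi))+o(n)$. Lemma 4 now gives the remaining properties of a phantom. ∎

**Proof of Theorem 2(b).** Let $\pi$ be a maximum likelihood partition, with fitted probabilities $a\ge b$. These lie in $\mathcal G$, and $\ell(\pi;a,b)\ge\ell(\bar\pi;q,p)$. Put $K=d(q\|p)$.

*Case 1: $\kappa=\infty$.* For any fixed triple $(\pi,a,b)$, let $Q$ be the sum over all pairs of the squared difference between the assigned probability and the true one. The square root of the likelihood ratio of the triple to the truth has expectation at most $e^{-Q/4}$, by the Hellinger bound for Bernoulli trials. There are at most $n^n|\mathcal G|^2$ triples. So whp every triple that is at least as likely as the truth has $Q=O(nL)=o(nk)$.

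There are $\Omega(nk)$ true pairs and $\Omega(nk)$ null pairs. Thus one of $a,b$ is $q+o(1)$ and one is $p+o(1)$. Since $a\ge b$, we get $(a,b)\to(q,p)$. Each misclassified pair then adds $\Omega(1)$ to $Q$, so $Dist(\pi,\bar\pi)=o(nk)$.

*Case 2: $\kappa<\infty$.* We have $\ell(\bar\pi;q,p)=Knk/2+o(nL)$ and $b\le\rho(All)\le p+1/(kL)$. At most $k^nn^\nu$ partitions have $\nu$ pieces. By (3), Markov's inequality and a union bound, whp

$$\ell_{a'}(Cr)+\ell_{b'}(Out(\pi))\le\nu L+o(nL)\tag{10}$$

for every partition $\pi$ with $\nu$ pieces and all $a',b'\in\mathcal G$ with $b'\le p+1/(kL)$. Combining this with (7), and writing $j=|P|$,

$$Knk/2-o(nL)\le\ell(\pi;a,b)\le\sum_Pj\,\big(Kj/2+L/j\big)+o(nL).$$

The function $Kj/2+L/j$ is convex in $j$. It equals $Kk/2+O(1)$ at $j=k$, and it is smaller by $\Omega(L)$ at $j=1$, because $\kappa K>2$. It is therefore at most $Kk/2+O(1)-\delta'(k-j)$ on $[1,k]$, for a constant $\delta'>0$. Hence $\sum_Pj(k-j)=o(nL)$.

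This sum is twice the number of true pairs that $\pi$ separates. So $Sh$ contains all but $o(nk)$ true pairs, $\rho(Sh)\to q$, and $w(Sh)=Knk/2+o(nL)$. The same bound shows that pieces of size at most $k/2$ cover $o(n)$ nodes, so $\nu=o(n)$.

Taking $a'=p$ or $b'=p$ in (10) now gives $\ell_b(Out(\pi))\le o(nL)$ and $w(Cr)=o(nL)$. By (1) and the lower bound on $\ell(\pi;a,b)$,

$$|Sh|\,d(\rho(Sh)\|a)+|Cr|\,d(\rho(Cr)\|a)=o(nL).$$

The first term gives $a\to q$. By Pinsker's inequality, the second term and $w(Cr)=o(nL)$ together give $|Cr|(a-p)^2=o(nL)$. Thus $|Cr|=o(nk)$, and so $Dist(\pi,\bar\pi)=o(nk)$. Finally $b\to p$, because $|In(\pi)|=o(n^2)$. ∎

**Proof of Theorem 3(a).** For $a>b$, the function $\ell_a(E)-\ell_b(E)$ is nonnegative exactly when $\rho(E)$ is at least a threshold $\gamma(a,b)$. This threshold is continuous in $(a,b)$, and $\gamma(p^*,p)=\gamma>q$.

Choose closed intervals $A$ and $A'$ in $(0,1)$, with rational endpoints, containing $p^*$ and $p$ in their respective interiors. Take them small enough that $A$ is tame, and that $a>b$ and $\gamma(a,b)\ge q+\eta$ on $A\times A'$ for some $\eta>0$. Let $(\pi,a,b)$ maximize $\ell$ over all partitions and all $(a,b)\in A\times A'$. We show that neither constraint binds.

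Every nonsingleton community of $\pi$ has density at least $q+\eta$, since otherwise dissolving it would increase $\ell$. A fixed $m$-set has such a density with probability $e^{-\Omega(m^2)}$, and there are at most $n^m$ sets of that size. So whp all communities of $\pi$ have size $O(L)$, and $|In(\pi)|=O(nL)$.

By (2), $\rho(Out(\pi))=p+O((k+L)/n)$. This lies in the interior of $A'$, as $\beta<1$, so $b=\hat p_{out}$. Moreover, $|\ell_b(In(\pi))|=O(nL\,|b-p|)=O(L(k+L))=o(n)$. Hence

$$\ell(\pi;a,b)=\ell_a(In(\pi))-\ell_b(In(\pi))+\ell_b(All)\le\ell_a(In(\pi))+w(All)+o(n).\tag{11}$$

The same calculation, applied to the feasible triple $(\pi^\circ,p^*,\rho(All))$ from (6), gives

$$\ell(\pi;a,b)\ge\Lambda_n+w(All)-o(n).\tag{12}$$

Therefore $\ell_a(In(\pi))\ge\Lambda_n-o(n)$.

By concavity, $a$ is the point of $A$ nearest to $\hat p_{in}$, so $a\in\mathcal G$. Lemma 4 gives $a\to p^*$. Thus whp $a$ is in the interior of $A$, and $a=\hat p_{in}$.

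The partition $\pi$ maximizes $\ell(\,\cdot\,;a,b)$, and $(a,b)$ are its own estimates. It is therefore consistently optimal. Lemma 4, together with (11) and (12), shows that it is a phantom. ∎

**Proof of Theorem 3(b).** Let $\pi$ be a phantom with estimates $(a,b)\to(p^*,p)$. Under these estimates, partitions $\pi'$ are ranked by

$$V(\pi')=\ell_a(In(\pi'))-\ell_b(In(\pi'))=|In(\pi')|\,\big[\zeta(\rho(In(\pi')))+o(1)\big].$$

The phantom itself has $V(\pi)=(1+o(1))nL$, since $|In(\pi)|=(1/2+o(1))nL$ and $\zeta(p^*)=2$. It suffices to find a better partition whp.

If $q>\gamma$ and $k/L\to\infty$, then $V(\bar\pi)=(\zeta(q)/2+o(1))nk$, which exceeds $V(\pi)$.

If $\beta>\beta^*$, choose $\theta\in(\beta^*,\beta)$, so that $\psi(\theta)>0$. Multiply the distribution $\mathrm{Bin}(s,q)$ of a true pair by $e^{\theta\ell_{p^*}-\psi(\theta)}$. The result is $\mathrm{Bin}(s,r)$ for some $r\in(q,1)$, and

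$$0<d(r\|q)=\theta\zeta(r)-\psi(\theta)<\theta\zeta(r).$$

Apply Lemma 1 inside each true community, with $(k,q,r)$ in place of $(n,p,a)$. All these applications succeed except with probability at most $ne^{-k}=o(1)$. Together they give a partition $\pi'$ with inside density at least $r-o(1)$ and

$$|In(\pi')|=(\beta+o(1))\,nL/d(r\|q).$$

Hence $V(\pi')\ge(\beta/\theta-o(1))nL$, which exceeds $V(\pi)$ whp. ∎
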